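# On the stability of a calibrated predictor at any level of complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor of a binary Markov chain is called calibrated if it minimizes a penalized empirical margin error. Ratsaby (2018) bounded its performance discrepancy on two samples by a quantity that grows with the square root of a covering number, and hence exponentially with the predictor's order. We remove this complexity term. Our bound depends only on the environment, the two sample sizes and the confidence level. For first-order environments, its leading term is optimal up to an absolute constant. In the range where the complexity is large, a refined bound decreases as the complexity grows. We also show that no such result holds for all empirical error minimizers, so calibration is essential.

## 1 Introduction

Let $\{X_t:t\in\mathbb Z\}$ be a stationary Markov chain of order $k^*\ge1$ with values in $\{-1,1\}$, called the *environment*. A *predictor* of order $k$ is a binary function that guesses $X_t$ from the preceding $k$ bits. Ratsaby [12] selects a predictor $h_m$ and a margin level $\gamma_m$ by minimizing a penalized margin error on a sample of length $m$. Its stability is measured by the discrepancy between its margin errors on that sample and on a second sample of length $n$.

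The main result of [12], Theorem 7 there, states that with probability at least $1-\delta$ the discrepancy does not exceed

$$
r\rho\left(\sqrt{\frac{2T(\sigma\gamma_m)}{n}}+\sqrt{\frac{2T(\gamma_m)}{m}}\right),\qquad
T(x):=N_{x/3}\ln\left(2\left\lceil\frac{3k}{x}\right\rceil+1\right)+\ln\frac{2k}{\gamma_m\delta(1-\sigma)}. \tag{1}
$$

Here $r\rho$ accounts for the dependence in the data, $\sigma$ is a sensitivity parameter, and $N_{x/3}$ is a covering number of the state space, which is exponential in $k$. From (1), it is concluded in [12] that a more complex calibrated predictor is less stable. The later paper [13] reaches a similar conclusion with a complexity based on description length.

We prove that the same discrepancy is at most

$$
5\sqrt{\tau\left(2^{k^*}+\ln\tfrac5\delta\right)}\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right)+O\left(\frac{\ln^2(2m)\ln(5/\delta)}{\min\{m,n\}}\right), \tag{2}
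$$

where $\tau$ is the mixing time of the environment and the implied constant is absolute. No covering number appears, and neither do $k$, $\gamma_m$ and $\sigma$. The criterion is that of [12], up to a necessary correction in one degenerate range (Remark 2).

General results on dependent data improve the way in which dependence enters a bound such as (1). They include concentration inequalities in terms of the mixing time [11], recent margin and information-theoretic bounds [5, 7], and square-loss bounds whose leading term is free of the mixing time [14]. To our knowledge, none of them removes the complexity term. Indeed, (2) fails if it is required to hold uniformly over all predictors (Proposition 11).

The proof exploits the fact that the sample walks along the graph on which the margin is defined. A predictor that beats the constant predictors must change its decision often, so the sample must often cross a band of intermediate margins. For an empirical minimizer, the time spent in this band contributes negatively to the discrepancy. Calibration makes this contribution larger than the cost of complexity.

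The use of a negative term to absorb fluctuations is familiar from offset complexities [9] and from classification with abstention [2]. What is new here is the origin of the term, and the proof that it cancels the complexity entirely. All proofs are in the appendix.

## 2 Setup

Let $\mathbb S_k:=\{-1,1\}^k$ and $K:=k+1$. The states of the predictor and of the environment at time $t$ are

$$S_t:=(X_{t-k+1},\dots,X_t),\qquad S_t^*:=(X_{t-k^*+1},\dots,X_t).$$

Let $Q$ be the transition matrix of $\{S_t^*\}$. As in [12], some power of $Q$ is assumed to be positive. Let $\mathfrak l_0$ be the least such exponent, let $\mu_0$ be the least entry of $Q^{\mathfrak l_0}$, and put $\alpha:=2^{k^*}\mu_0$. We keep Assumption 1 of [12]: either $\alpha<1$, or the environment is a sequence of fair coin tosses.

We use two measures of the environment's memory. The first is the mixing time

$$\tau:=\min\{t:\Delta(t)\le 1/2\},\qquad \Delta(t):=\max_{s,s'}\|Q^t(s,\cdot)-Q^t(s',\cdot)\|_{TV}.$$

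The second is

$$\omega:=\sum_{t\ge1}\max_{s,s'}\left|\mathbb P(X_t=1\mid S_0^*=s)-\mathbb P(X_t=1\mid S^*_0=s')\right|,\qquad \bar\omega:=\max\{1,\omega\}.$$

The first sample is $X^{(m)}:=\{X_t\}_{t=1-\max\{k,k^*\}}^m$. The second is $X^{(n)}:=\{X'_t\}_{t=1-\max\{k,k^*\}}^n$. It may be taken from an independent copy of the environment, or from a later, non-overlapping stretch of the same trajectory. Throughout, $0<\delta\le1$ and

$$\Lambda:=\ln(5/\delta).$$

Let $\mathsf d$ be the shortest-path metric of the undirected De Bruijn graph on $\mathbb S_k$. Two states are adjacent in this graph if one is obtained from the other by deleting a bit at one end and appending a bit at the other. The degrees are at most $4$ and the diameter is $k$. We write $N_\gamma$ for the least number of closed balls of radius $\gamma$ that cover $\mathbb S_k$.

## 3 Prediction rules and margin

Let $\mathcal H$ consist of all functions $h:\mathbb S_k\to\{-1,1\}$, and put $R_\pm:=h^{-1}(\pm1)$. The margin function, based on the width of [1], is

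$$f_h(s):=\begin{cases}\operatorname{dist}(s,R_-)& s\in R_+,\\ -\operatorname{dist}(s,R_+)& s\in R_-.\end{cases}$$

The distance to the empty set is $\infty$. Any finite value of at least $k$ would give the same calibration and could only lower the discrepancy, so our upper bounds also hold under such a convention.

For nonconstant $h$, both $\max\{f_h,0\}$ and $\max\{-f_h,0\}$ are distances to a set, hence are 1-Lipschitz. Also, $\mathsf d(S_{t-1},S_t)\le1$. Consequently,

$$\text{the sequence } F_t:=f_h(S_{t-1}) \text{ never skips a nonzero integer.} \tag{3}$$

For $\gamma>0$, define the *thresholded rule* $u_{h,\gamma}(s):=h(s)\,\mathbb I\{|f_h(s)|\ge\gamma\}$. The empirical margin error is

$$L_m^{(\gamma)}(h):=\frac1m\sum_{t=1}^m\mathbb I\{X_tF_t<\gamma\}=1-\frac1m\sum_{t=1}^m\mathbb I\{u_{h,\gamma}(S_{t-1})=X_t\}.$$

The same quantity on the second sample is denoted by $L_n^{(\gamma)}(h)$. We call $h$ *$\gamma$-optimal* if it minimizes $L_m^{(\gamma)}$ over $\mathcal H$.

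## 4 Calibrated predictor

Let $r:=\max\{1,k-k^*+2\}$, $\theta:=(1-\alpha)^{1/\mathfrak l_0}$ and

$$
\rho:=\begin{cases}
\max\{1,(1-\alpha)/\alpha\}&\text{if }\alpha<1,\ \mathfrak l_0=1,\\[2pt]
2^{k^*-1}\big/\left(\theta^{\mathfrak l_0-1}(1-\theta)\right)&\text{if }\alpha<1,\ \mathfrak l_0\ge2,\\[2pt]
2^{k^*-1}&\text{for fair coin tosses.}
\end{cases}
$$

The penalty of [12], written with natural logarithms, is

$$\xi(m,\gamma,\delta):=r\rho\sqrt{\frac2m\left((N_{\gamma/12}+1)\ln\frac{30k}{\gamma}+\ln\frac2\delta\right)}. \tag{4}$$

The *calibrated predictor* $(h_m,\gamma_m)$ minimizes $L_m^{(\gamma)}(h)+\xi(m,\gamma,\delta)$ over $h\in\mathcal H$ and $0<\gamma\le k$. Ties are resolved in favor of the largest $\gamma$, and then by any rule based on $X^{(m)}$.

Since $L_m^{(\gamma)}=L_m^{(\lceil\gamma\rceil)}$ and $\xi$ is strictly decreasing in $\gamma$, the level $\gamma_m$ is an integer. Clearly $h_m$ is $\gamma_m$-optimal. The next lemma relates the penalty to the memory of the environment.

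**Lemma 1.** *We have $r\rho\ge K\bar\omega$ and $2^{k^*}\tau\le4\rho^2$.*

The proof is in section A.1.

*Remark 2.* In [12] the first case of $\rho$ is $(1-\alpha)/\alpha$, without the maximum. That value tends to $0$ as the environment approaches a fair coin. The concentration bound in Lemma 1 of [12] then fails even for a constant predictor, so a correction is needed. Ours changes the criterion only when $k^*=1$ and $1/4<\mu_0<1/2$ with $\mathfrak l_0=1$. Proposition 7 below applies to the uncorrected criterion as well.

## 5 Complexity of calibrated predictor

The complexity of the calibrated predictor is defined in [12] as

$$\mathcal C(h_m,\gamma_m):=N_{\gamma_m/12}\log_2(30k/\gamma_m).$$

It comes from approximating margin functions in the $l_\infty$ norm. Our argument cannot afford the loss of margin that approximation causes, so we count the thresholded rules directly. For an integer $1\le\gamma\le k/5$, let

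$$D_\gamma:=\min\left\{2^k,\ (i+1)2^{k-i+1}\right\},\qquad i:=\lfloor(\gamma-1)/2\rfloor.$$

**Lemma 3.** *Let $1\le\gamma\le k/5$ be an integer and let $N:=N_{\gamma/12}$.*

*(a) For each integer $\gamma'\in[\gamma,k]$, there are at most $2^{D_\gamma}$ distinct rules $u_{h,\gamma'}$ with $h\in\mathcal H$.*

*(b) $N\ge2^{0.96k}$, $D_\gamma\le2N$ and $D_\gamma\le(\gamma+1)N/2$.*

*(c) If $k\ge12$, then $N\ge2^{12}$ and $N_{k/12}\le N/3+1$.*

The proof is in section A.2. Since $D_\gamma\ge2^{4\gamma}\ge16\gamma$, we have $(\frac34-\ln2)D_\gamma\ge\gamma\ln2$. This gives the weights for our union bounds:

$$x_\gamma:=\tfrac34D_\gamma+\Lambda\qquad\text{satisfies}\qquad\sum_{1\le\gamma\le k/5}2^{D_\gamma}e^{-x_\gamma}\le\frac\delta5. \tag{5}$$

## 6 Stability of calibrated predictor

For $0<\sigma\le1$, let $\phi_\sigma(\gamma):=\gamma(1+4\sigma)/\sigma^2$. The *performance discrepancy* of [12] is

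$$\Psi^{(\sigma)}(h,\gamma):=L_n^{(\gamma)}(h)-L_m^{(\phi_\sigma(\gamma))}(h).$$

**Definition 4.** *(Stability, [12])* The calibrated predictor is *$\epsilon$-stable with sensitivity $\sigma$* if $\mathbb P\left(\Psi^{(\sigma)}(h_m,\gamma_m)>\epsilon\right)\le\delta$.

We associate four quantities with a pair $(h,\gamma)$. In each, $t$ ranges over $1,\dots,m$:

$$
\begin{aligned}
Z&:=\#\{t:\gamma\le X_tF_t<5\gamma\},\\
B&:=\#\{t:\gamma\le|F_t|\le3\gamma+1\},\\
J&:=\#\{t:u_{h,\gamma}(S_{t-1})\ne u_{h,\gamma}(S_{t-K})\},\\
G&:=\min_{c=\pm1}\tfrac1m\#\{t:X_t\ne c\}-L_m^{(\gamma)}(h).
\end{aligned}
$$

We call $Z$ the *slack*, and the times counted by $B$ the *band times*. The number $J$ counts changes of the thresholded rule over $k$ steps, and $G$ is the *gain* over the better constant predictor. Since $\phi_\sigma(\gamma)\ge5\gamma$,

$$\Psi^{(\sigma)}(h,\gamma)\le L_n^{(\gamma)}(h)-L_m^{(\gamma)}(h)-Z/m. \tag{6}$$

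An arbitrary predictor may be wrong at every band time, and such times add nothing to the slack. The next lemma, which is deterministic, shows that optimality prevents this.

**Lemma 5.** *If $1\le\gamma\le k/5$ is an integer and $h$ is $\gamma$-optimal, then*

$$B\le2Z\qquad\text{and}\qquad J\le k+\frac{2K}{\gamma+1}Z.$$

The proof is in section A.3. Next, a large gain forces a large slack.

**Lemma 6.** *With probability at least $1-\delta/5$, for every integer $1\le\gamma\le k/5$ and every $\gamma$-optimal $h$,*

$$mG\le\bar\omega\left(\tfrac54Z+2+2\sqrt{2mx_\gamma}\right).$$

The proof is in section A.4. Finally, we bound the discrepancy of any empirical minimizer. Define

$$\epsilon_0:=5\sqrt{\tau\left(2^{k^*}+\Lambda\right)}\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right). \tag{7}$$

**Proposition 7.** *Let $(h,\gamma)$ be any function of $X^{(m)}$ such that $\gamma\in\{1,\dots,k\}$ and $h$ is $\gamma$-optimal. With probability at least $1-4\delta/5$, the following holds for all $0<\sigma\le1$. If $\gamma>k/5$, then $\Psi^{(\sigma)}(h,\gamma)\le\epsilon_0$. If $\gamma\le k/5$, then*

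$$\Psi^{(\sigma)}(h,\gamma)\le\epsilon_0+\frac{3K^2}{m}\left(\frac{D_\gamma}{\gamma+1}+\Lambda\right)+\frac{2K^2\Lambda}{n}-0.45\,\frac Zm. \tag{8}$$

The proof is in section A.5. Thus, however the margin level is chosen, the complexity enters at the rate $1/m$ rather than $1/\sqrt m$, and it does not enter the terms in $n$.

## 7 Main result

For the calibrated predictor, the last term of (8) cancels the complexity term whenever the latter is large.

**Theorem 8.** *Let $k,m,n\ge1$ and $0<\delta\le1$. Let $(h_m,\gamma_m)$ be calibrated with the penalty (4), and put $\kappa:=\min\{k+1,\ 12+2\ln m\}$. With probability at least $1-\delta$, the following statements hold for all $0<\sigma\le1$.*

*(a) The discrepancy $\Psi^{(\sigma)}(h_m,\gamma_m)$ is at most*

$$\epsilon:=5\sqrt{\tau\left(2^{k^*}+\Lambda\right)}\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right)+\kappa^2\Lambda\left(\frac{2000}m+\frac2n\right). \tag{9}$$

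*(b) If $k\ge12$, $\gamma_m\le k/5$ and $N_{\gamma_m/12}\ge100\Lambda$, then*

$$\Psi^{(\sigma)}(h_m,\gamma_m)\le\epsilon_0+\frac{2\kappa^2\Lambda}{n}-\frac{k+1}{100}\sqrt{\frac{\mathcal C(h_m,\gamma_m)}m}. \tag{10}$$

*In particular, the calibrated predictor is $\epsilon$-stable with every sensitivity $\sigma$.*

The proof is in section A.6.

*Remark 9.* By Lemma 1 and the inequality $\min\{x,1\}\le\sqrt x$,

$$\min\{\epsilon,1\}\le60\,r\rho\sqrt\Lambda\,\left(m^{-1/2}+n^{-1/2}\right).$$

The value (1) is at least $r\rho\sqrt{N_{\gamma_m/3}+\Lambda}\,(m^{-1/2}+n^{-1/2})$. So the ratio of $\min\{\epsilon,1\}$ to (1) is at most $60\sqrt{\Lambda/(\Lambda+N_{\gamma_m/3})}$, and $N_{\gamma_m/3}\ge2^{k/5}$ by (11) below. At a fixed confidence level, the improvement is therefore exponential in $k$, for all sample sizes and every value of $\gamma_m$.

The leading term of (9) has the correct order in $m$, $n$, $\tau$ and $\delta$.

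**Proposition 10.** *Let the environment be the first-order chain that changes its bit with probability $q\in(0,1/4]$, and let the samples be independent. Let $k$ be sufficiently large as a function of $m$ and $\delta$, and resolve ties in favor of constant predictors. Then, for every $x>0$ and a standard normal variable $W$,*

$$\liminf_{m,n\to\infty}\mathbb P\left(\Psi^{(\sigma)}(h_m,\gamma_m)>\frac x2\sqrt{\tau\left(\frac1m+\frac1n\right)}\right)\ge\mathbb P(W>x).$$

The proof is in section A.7. It uses our convention that constant predictors have infinite margin. For $\delta\le1/4$, the upper $\delta$-quantile of $W$ has order $\sqrt\Lambda$. Hence $\epsilon_0$ cannot be improved by more than an absolute constant over the class of first-order environments.

The last statement shows that Theorem 8 does not extend to all empirical minimizers.

**Proposition 11.** *For every $0<\sigma\le1$ there are an i.i.d. environment, sample sizes $m=n$ growing exponentially in $k$, and a $1$-optimal predictor $h$ based on $X^{(m)}$ such that, for independent samples,*

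$$\mathbb P\left(\Psi^{(\sigma)}(h,1)>0.8\right)\to1\qquad\text{as }k\to\infty.$$

The proof is in section A.8.

## 8 Conclusions

A single critical value, determined by the environment, the sample sizes and $\delta$, serves for calibrated predictors of every order, margin level and complexity. The growth of (1) with complexity is therefore a feature of that bound and does not reflect a loss of stability in the sense of Definition 4.

The result concerns the discrepancy of [12], which is one-sided and uses a larger margin on the first sample. It does not assert that the gap between errors at equal margins is free of complexity. We have not determined the best dependence on $k^*$, or whether the second term of (9) is needed.

## A Proofs

Let $\mathcal F_t$ be the $\sigma$-field generated by $\{X_j:j\le t\}$.

### A.1 Proof of Lemma 1

Any two rows of $Q^{\mathfrak l_0}$ have common mass at least $\alpha$, so $\Delta(t)\le(1-\alpha)^{\lfloor t/\mathfrak l_0\rfloor}$. Since $X_t$ is a coordinate of $S_t^*$, summation gives $1+\omega\le\mathfrak l_0/\alpha$.

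For $j=\lfloor1/\alpha\rfloor$ we have $(1-\alpha)^j\le(j/(j+1))^j\le1/2$, so also $\tau\le\mathfrak l_0/\alpha$. Moreover,

$$2^{k^*-1}r\ge k^*r\ge k^*+r-1\ge K.$$

There are three cases.

- If $\alpha<1$ and $\mathfrak l_0=1$, then $k^*=1$, because a row of $Q$ has at most two nonzero entries. Thus $r=K$, $\rho\ge\bar\omega$ and $\tau\le1/\alpha\le2\rho$.
- If $\alpha<1$ and $\mathfrak l_0\ge2$, then $\alpha=1-\theta^{\mathfrak l_0}\ge\mathfrak l_0\theta^{\mathfrak l_0-1}(1-\theta)$. Thus $\rho\ge2^{k^*-1}\mathfrak l_0/\alpha\ge2^{k^*-1}\max\{\bar\omega,\tau\}$.
- For fair coin tosses, $\omega=0$ and $\tau\le k^*\le2^{k^*-1}=\rho$.

As $\rho\ge1$, both claims follow in each case. ∎

### A.2 Proof of Lemma 3

*(a)* An *$e$-cylinder* is a set of states obtained by fixing $k-e$ consecutive coordinates and leaving the others free. There are $(i+1)2^{k-i}$ different $i$-cylinders. We claim that every ball of integer radius $j$, with $2i\le j<k$, is a union of $i$-cylinders.

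We use the description of walks that underlies the distance formula of [10]. View a state as a window of $k$ cells on a tape. A step moves the window by one cell and writes an arbitrary bit in the cell that enters it.

Fix a sequence of left and right moves whose displacements range over an interval of length $e<k$. Exactly $k-e$ cells stay in the window throughout, and all other cells of the final window can be written freely. The states reachable by this sequence therefore form an $e$-cylinder.

Let $s$ be reached from the center of the ball in at most $j$ moves. Let $I$ be the range of the displacements, $e$ its length, and $v$ the final displacement.

- If $e\ge i$, the corresponding $e$-cylinder lies in the ball and contains an $i$-cylinder that contains $s$.
- If $e<i$, enlarge $I$ to an integer interval $I'$ of length $i$. There is a sequence of $2i-|v|\le j$ moves with range $I'$ and final displacement $v$. Its $i$-cylinder lies in the ball. It contains $s$, since it fixes only cells that were fixed before.

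This proves the claim.

The set $\{f_h<\gamma'\}$ is the union of the balls of radius $\gamma'-1$ centered in $R_-$. Likewise, $\{f_h>-\gamma'\}$ is the union of those centered in $R_+$. These two sets determine $u_{h,\gamma'}$. By the claim, each has at most $2^{(i+1)2^{k-i}}$ possible values. Together with $|\mathcal H|=2^{2^k}$, this proves (a).

*(b), (c)* For integers $0\le j\le k$,

$$2^k5^{-j}\le N_j\le2^{k-j},\qquad N_1\le\lceil2^k/3\rceil. \tag{11}$$

The lower bound holds because a ball of radius $j$ has at most $5^j$ elements. The states ending in $j$ ones form a $j$-cover, which gives the upper bound. The last inequality is known [8]. To see it, identify states with residues modulo $2^k$, so that the successors of $x$ are $2x$ and $2x+1$. For $a=\lceil2^k/3\rceil$, the interval $[a,2a)$ and its successors make up $[a,4a)$, which contains every residue.

Now let $j=\lfloor\gamma/12\rfloor\le k/60$. Then $N=N_j\ge2^k5^{-k/60}\ge2^{0.96k}$.

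If $j=0$, then $D_\gamma\le2^k=N$. For $k\ge12$ we also have $N\ge2^{12}$ and $N_{k/12}\le N_1\le N/3+1$.

If $j\ge1$, then $i\ge6j-1$. Since $(i+1)2^{-i}$ is nonincreasing in $i$,

$$D_\gamma\le24j\,64^{-j}2^k\le24j(5/64)^jN\le2N\le(\gamma+1)N/2.$$

Also $k\ge60j$, so $N\ge2^{12}$ and $N_{k/12}\le2^{k-5j}\le(5/32)^jN\le N/3$. ∎

### A.3 Proof of Lemma 5

For constant $h$ we have $B=J=0$, so assume that $h$ is nonconstant. Write $Z=Z_++Z_-$ according to the value of $X_t$. Say that a predictor *scores* at time $t$ if it makes no margin error at level $\gamma$ at that time.

Define $h'(s)=1$ if $f_h(s)>4\gamma$, and $h'(s)=-1$ otherwise. Since $\max\{f_h,0\}$ is 1-Lipschitz,

$$f_h(s)\ge5\gamma\ \Rightarrow\ f_{h'}(s)\ge\gamma,\qquad f_h(s)\le3\gamma+1\ \Rightarrow\ f_{h'}(s)\le-\gamma.$$

Thus $h'$ scores whenever $h$ does, except possibly at the $Z_+$ times with $X_t=1$ and $\gamma\le F_t<5\gamma$. In addition, $h'$ scores at every time with $X_t=-1$ and $\gamma\le F_t\le3\gamma+1$, whereas $h$ does not. By optimality of $h$, there are at most $Z_+$ times of the latter kind.

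Since $3\gamma+1<5\gamma$, there are also at most $Z_+$ times with $X_t=1$ and $\gamma\le F_t\le3\gamma+1$. So at most $2Z_+$ band times have $F_t>0$. By symmetry, $B\le2Z$.

Now consider the times $t>k$ counted by $J$. For at most $2B$ of them, $t$ or $t-k$ is a band time. For each of the others, $F_t$ and $F_{t-k}$ lie in different intervals among

$$(-\infty,-3\gamma-1),\qquad(-\gamma,\gamma),\qquad(3\gamma+1,\infty).$$

By (3), the open interval $(t-k,t)$ then contains at least $2\gamma+2$ band times. Each band time belongs to at most $k-1$ such intervals. Therefore

$$J\le k+2B+\frac{(k-1)B}{2\gamma+2}\le k+\frac{4\gamma+3+k}{\gamma+1}Z\le k+\frac{2K}{\gamma+1}Z,$$

where the last step uses $4\gamma+1\le k$. ∎

### A.4 Proof of Lemma 6

Choose $c\in\{-1,1\}$ with $p:=\mathbb P(X_t=c)\ge1/2$, and let $Y_t:=\mathbb I\{X_t=c\}$. We use the standard martingale decomposition given by the Poisson equation, as in [4]. Put

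$$\psi(s):=\sum_{t\ge1}\left(\mathbb P(X_t=c\mid S_0^*=s)-p\right),\qquad e_t:=Y_t-p+\psi(S_t^*)-\psi(S^*_{t-1}).$$

Then $\max\psi-\min\psi\le\omega$ and $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$. Given $\mathcal F_{t-1}$, the variable $e_t$ lies in an interval of length $1+\omega$.

Fix $\gamma$ and a rule $u=u_{h,5\gamma}$. Let $v_t=1$ if the last nonzero term of $u(S_0),\dots,u(S_{t-1})$ exists and equals $-c$. Otherwise let $v_t=0$. Then $v_t$ is $\mathcal F_{t-1}$-measurable. By the Azuma–Hoeffding inequality,

$$-2\sum_{t=1}^mv_te_t\le(1+\omega)\sqrt{2mx_\gamma} \tag{12}$$

except with probability $e^{-x_\gamma}$. By Lemma 3(a) and (5), with probability at least $1-\delta/5$, inequality (12) holds for all $\gamma$ and $h$. Assume this event, and let $h$ be $\gamma$-optimal.

If $v_t=0$ then $u(S_{t-1})\in\{0,c\}$, and if $v_t=1$ then $u(S_{t-1})\in\{0,-c\}$. Hence

$$\mathbb I\{u(S_{t-1})=X_t\}-Y_t\le v_t(1-2Y_t)\le-2v_t(Y_t-p).$$

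Let $M$ be the number of maximal runs of ones in $v_1,\dots,v_m$. The increments of $\psi(S_t^*)$ telescope on each run, so

$$mG\le Z+\sum_{t=1}^m\left(\mathbb I\{u(S_{t-1})=X_t\}-Y_t\right)\le Z-2\sum_{t=1}^mv_te_t+2\omega M.$$

Between the starts of two consecutive runs, $cF_t$ moves from at most $-5\gamma$ to at least $5\gamma$ and back. By (3), this produces at least $4(2\gamma+2)\ge16$ band times. Lemma 5 now gives $M\le1+B/16\le1+Z/8$. Therefore

$$mG\le(1+\omega/4)Z+2\omega+(1+\omega)\sqrt{2mx_\gamma},$$

which implies the claim. ∎

### A.5 Proof of Proposition 7

*Step 1: fluctuations of the environment.* We use Corollary 2.11 of [11] in the following form. If a function $H$ of a finite segment of $\{S^*_t\}$ changes by at most $c_j$ when its $j$th argument is changed, then

$$\mathbb P(|H-\mathbb EH|\ge y)\le2\exp\left(-\frac{2y^2}{9\tau\sum_jc_j^2}\right).$$

Let $V_t:=(S^*_{t-K},X_t)$, which takes at most $2^{k^*+1}$ values. For a set $E$ of such values, take $H=\sum_{t=1}^m\mathbb I\{V_t\in E\}$. Each summand involves two states and each state occurs in at most two summands, so $\sum_jc_j^2\le4m$.

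Take a union bound over the complementary pairs of sets $E$, and use $25/18>2\ln2$. With probability at least $1-\delta/5$,

$$\left|\frac1m\sum_{t=1}^m\Phi(V_t)-\mathbb E\Phi(V_1)\right|\le5\sqrt{\frac{\tau(2^{k^*}+\Lambda)}m}$$

for all indicator functions $\Phi$. By convexity this extends to all $\Phi$ with values in $[0,1]$. The same argument applies to the variables $V_t'$ of the second sample. Thus, with probability at least $1-2\delta/5$,

$$\frac1m\sum_{t=1}^m\Phi(V_t)-\frac1n\sum_{t=1}^n\Phi(V'_t)\le\epsilon_0\qquad\text{for all }\Phi\text{ with values in }[0,1]. \tag{13}$$

*Step 2: the first sample.* Suppose that $\zeta_t$ is $\mathcal F_t$-measurable and $\mathbb E[e^{\zeta_t}\mid\mathcal F_{t-K}]\le1$. Then

$$\mathbb P\left(\sum_{t=1}^m\zeta_t>Kx\right)\le e^{-x}. \tag{14}$$

Indeed, following [6], split the sum into residue classes modulo $K$. The exponential of each part has mean at most $1$. By convexity, so does $\exp(K^{-1}\sum_t\zeta_t)$, and Markov's inequality applies.

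Fix an integer $\gamma\le k/5$ and a rule $u=u_{h,\gamma}$. Put

$$\lambda:=\frac{\gamma+1}{4K}\le\frac1{12},\qquad\beta:=1.1\lambda^2,\qquad g_t:=\mathbb I\{u(S_{t-1})=X_t\}.$$

We apply a conditional form of Catoni's transform [3]:

$$\Phi(v):=-\frac1\lambda\ln\mathbb E\left[e^{-\lambda g_t}\mid V_t=v\right]\in[0,1],$$

with $\Phi(v):=0$ if $v$ has probability zero. Let $\mathcal G_t$ be generated by $\mathcal F_{t-K}$ and $X_t$. Since $g_t$ depends only on $X_{t-K+1},\dots,X_t$, the Markov property gives

$$\mathbb E\left[e^{-\lambda g_t}\mid\mathcal G_t\right]=e^{-\lambda\Phi(V_t)}. \tag{15}$$

The variable $\tilde g_t:=\mathbb I\{u(S_{t-K})=X_t\}$ is $\mathcal G_t$-measurable. Write $g_t=\tilde g_t+\eta_ta_t$, where $a_t:=|g_t-\tilde g_t|\in\{0,1\}$ and $\eta_t:=1-2\tilde g_t$. Note that $\sum_ta_t\le J$. Let

$$\zeta_t:=\lambda(g_t-\Phi(V_t))-\beta a_t,\qquad\bar a_t:=\mathbb E[a_t\mid\mathcal G_t].$$

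By (15) and $1+x\le e^x$,

$$
\mathbb E[e^{\zeta_t}\mid\mathcal G_t]=\mathbb E\left[e^{(\eta_t\lambda-\beta)a_t}\mid\mathcal G_t\right]\mathbb E\left[e^{-\eta_t\lambda a_t}\mid\mathcal G_t\right]\le\exp\left(\bar a_t\left(e^{\eta_t\lambda-\beta}+e^{-\eta_t\lambda}-2\right)\right).
$$

The right side is at most $1$ provided that $(e^{-\eta_t\lambda}-1)^2\le1-e^{-\beta}$. This holds because, for $\lambda\le1/12$,

$$(e^{\pm\lambda}-1)^2\le1.09\lambda^2\le\beta-\beta^2/2\le1-e^{-\beta}.$$

Apply (14) with $x=x_\gamma$, and then Lemma 3(a) and (5). With probability at least $1-\delta/5$, for all $\gamma\le k/5$ and all $h$, each with its own function $\Phi$,

$$\sum_{t=1}^m\left(g_t-\Phi(V_t)\right)\le1.1\lambda J+\frac K\lambda x_\gamma.$$

If $h$ is $\gamma$-optimal, Lemma 5 gives $1.1\lambda J\le0.55Z+1.1\lambda k$. Since $K/\lambda=4K^2/(\gamma+1)\le2K^2$ and $1.1\lambda k\le K^2\Lambda$, we obtain

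$$\sum_{t=1}^m\left(g_t-\Phi(V_t)\right)\le0.55Z+3K^2\left(\frac{D_\gamma}{\gamma+1}+\Lambda\right). \tag{16}$$

*Step 3: the second sample.* Condition on $X^{(m)}$. This fixes the selected pair and, when $\gamma\le k/5$, its $\lambda$ and $\Phi$. Let $g'_t$ be the counterpart of $g_t$ on the second sample.

Under either sampling scheme, (15) holds for $g_t'$, $t\ge1$, with $X^{(m)}$ included in the conditioning. This is because $X^{(m)}$ is either independent of the process $X'$ or determined by $\{X'_j:j\le t-K\}$. Thus (14) applies to $\lambda(\Phi(V'_t)-g'_t)$. With probability at least $1-\delta/5$,

$$\sum_{t=1}^n\left(\Phi(V_t')-g_t'\right)\le K\Lambda/\lambda\le2K^2\Lambda. \tag{17}$$

*Step 4: conclusion.* The events above hold together with probability at least $1-4\delta/5$. Suppose that $\gamma\le k/5$. Since

$$L_n^{(\gamma)}(h)-L_m^{(\gamma)}(h)=\frac1m\sum_{t=1}^mg_t-\frac1n\sum_{t=1}^ng'_t,$$

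inequality (8) follows from (6), (13), (16) and (17).

Suppose that $\gamma>k/5$, so that $\phi_\sigma(\gamma)>k$. If $h$ is nonconstant, then $|f_h|\le k$. Hence $L_m^{(\phi_\sigma(\gamma))}(h)=1$ and the discrepancy is at most $0$. If $h$ is constant, then $\mathbb I\{h(S_{t-1})=X_t\}$ is a function of $V_t$, and (13) bounds the discrepancy by $\epsilon_0$. ∎

### A.6 Proof of Theorem 8

Write $(h,\gamma)=(h_m,\gamma_m)$, $\Psi=\Psi^{(\sigma)}(h,\gamma)$ and $N=N_{\gamma/12}$. With probability at least $1-\delta$, the conclusions of Lemma 6 and Proposition 7 both hold. Assume that they do.

If $\gamma>k/5$, then $\Psi\le\epsilon_0$ and we are done. Let $\gamma\le k/5$. By (8) and Lemma 3(b),

$$\Psi\le\epsilon_0+\frac{2K^2\Lambda}n+\frac{K^2(1.5N+3\Lambda)-0.45Z}m. \tag{18}$$

Since $N\ge2^{0.96k}$, we also have

$$N\le100m\quad\Longrightarrow\quad k\le7+1.51\ln m\quad\Longrightarrow\quad K=\kappa. \tag{19}$$

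*Case 1: $k\le11$ or $N<100\Lambda$.* Only (a) has to be proved. If $\Lambda>m$, then $\epsilon>1\ge\Psi$. Otherwise $K=\kappa$, either because $K\le12$ or by (19). As $\Lambda\ge\ln5$,

$$N\le\max\{2^{11},100\Lambda\}\le1273\Lambda.$$

Thus $1.5N+3\Lambda\le2000\Lambda$, and (18) gives (a).

*Case 2: $k\ge12$ and $N\ge100\Lambda$.* Let

$$A:=N\ln(30k/\gamma)=\mathcal C(h,\gamma)\ln2.$$

Then $A\ge N\ln150\ge5N$. By Lemma 3(c),

$$(N_{k/12}+1)\ln30+\ln\frac2\delta\le\left(\frac N3+2\right)\ln30+\frac N{100}\le1.15N\le0.23A.$$

The criterion value of $(h,\gamma)$ is no larger than that of either constant predictor at level $k$. With Lemma 1, this gives

$$G\ge\xi(m,\gamma,\delta)-\xi(m,k,\delta)\ge\left(1-\sqrt{0.23}\right)r\rho\sqrt{\frac{2A}m}\ge0.735\,K\bar\omega\sqrt{\frac Am}. \tag{20}$$

We draw two consequences, the first from $K\ge13$ and the second from $G\le1/2$:

$$mG\ge21.3\,\bar\omega\sqrt{mN},\qquad mG\ge2mG^2\ge5.4\,\bar\omega K^2N. \tag{21}$$

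The second inequality implies $N\le m$, so $K=\kappa$ by (19).

By Lemma 3(b), $x_\gamma\le1.51N$. Since $N\ge2^{12}$, the first inequality of (21) yields

$$\bar\omega\left(2+2\sqrt{2mx_\gamma}\right)\le3.51\,\bar\omega\sqrt{mN}\le mG/6.$$

Lemma 6 therefore gives $Z\ge\frac23mG/\bar\omega$. By (21) and (20), respectively,

$$Z\ge3.6K^2N\qquad\text{and}\qquad Z/m\ge0.49K\sqrt{A/m}.$$

The first of these shows that $K^2(1.5N+3\Lambda)\le1.53K^2N\le0.425Z$. By the second, the last term of (18) is then at most

$$-0.025\,\frac Zm\le-0.01225\,K\sqrt{\frac{\mathcal C(h,\gamma)\ln2}m}\le-\frac K{100}\sqrt{\frac{\mathcal C(h,\gamma)}m}.$$

This proves (b), and hence also (a) in this case. ∎

### A.7 Proof of Proposition 10

Here $\mathfrak l_0=1$ and $\alpha=2q$, so $\tau\le1/(2q)$ by section A.1. Let $k\ge2$ and $M:=N_{k/12}+1$. By (11), $M\to\infty$ as $k\to\infty$. From (4) and $r\rho\ln\frac k{k-1}\ge1$,

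$$\xi(m,k-1,\delta)-\xi(m,k,\delta)\ge\sqrt{\frac2m}\,\frac{M}{2\sqrt{M\ln60+\Lambda}}.$$

For large $k$ this exceeds $1$, and then $\gamma_m=k$ on every sample.

No margin function takes both a value at least $k$ and a value at most $-k$, since the two states would be at distance at least $2k-1>k$. Hence the constant predictor $c$ given by the majority of $X_1,\dots,X_m$ is $k$-optimal, and it is selected. Writing $\bar X_m$ and $\bar X'_n$ for the sample means,

$$\Psi^{(\sigma)}(h_m,\gamma_m)=\tfrac12\left(|\bar X_m|-c\bar X_n'\right).$$

By independence and symmetry, this variable stochastically dominates $\frac12(\bar X_m-\bar X_n')$. The central limit theorem for finite ergodic chains applies to both means, with asymptotic variance

$$\sum_{j\in\mathbb Z}(1-2q)^{|j|}=\frac{1-q}q\ge\tau.$$

The claim follows. ∎

### A.8 Proof of Proposition 11

Let $a:=\lceil\phi_\sigma(1)\rceil\ge5$. Let the bits be independent with $\mathbb P(X_t=1)=p:=1-1/(20a)$, and take $m=n=\lfloor p^{-k/4}\rfloor$.

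Two blocks of length $k-2a$ at distinct positions in the samples agree with probability at most $p^{k-2a}$. This holds even if they overlap, as is seen by revealing the bits of the later block in order. Hence all such blocks are distinct, except with probability at most $(2m+2k)^2p^{k-2a}\to0$.

Assume that they are distinct. A walk of fewer than $a$ steps preserves the central $k-2a$ bits of a state and displaces them by less than $a$. So two sampled states at distance less than $a$ belong to the same sample, and their times differ by less than $a$. Also, $S_0,\dots,S_{m-1}$ are distinct.

Set $h=-1$ at each $S_{t-1}$, $1\le t\le m$, with $X_t=-1$. Also set $h=-1$ at each state whose distance from $\{S_0,\dots,S_{m-1}\}$ is at least $a$. Set $h=1$ elsewhere. Then $L_m^{(1)}(h)=0$, so $h$ is $1$-optimal. (If the first sample has a repeated state, take any $1$-optimal predictor instead.)

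If $X_{t'}=1$ for all $1\le t'\le m$ with $|t'-t|<a$, then $X_tF_t\ge a$. Therefore

$$L_m^{(\phi_\sigma(1))}(h)\le\frac{2a-1}m\,\#\{1\le t\le m:X_t=-1\},$$

and the right side converges in probability to $(2a-1)/(20a)<0.1$.

On the other hand, $h=-1$ at every state of the second sample. So $L_n^{(1)}(h)$ converges in probability to $p\ge0.99$, and the claim follows. ∎
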